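\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{{\bf e}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\g}{{\bf g}}
\newcommand{\one}{{\bf 1}}
\newcommand{\err}{{\rm err}}
\newcommand{\tail}{{\rm tail}}
\newcommand{\Span}{{\rm span}}
\newcommand{\Gram}{{\rm Gram}}
\newcommand{\smin}{\sigma_{\min}}

\title{How much randomness does the left subspace of FEAST need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Non-Hermitian variants of the FEAST algorithm extract eigenpairs of $zB-A$ from a search subspace $\Span\{U\}$ by an oblique projection, with a deterministic or a random left subspace. We ask how much randomness is needed to extract a simple eigenpair as accurately as the search subspace permits, in the worst case over search subspaces. We consider left subspaces that depend continuously on $U$, $AU$ and $BU$ and give a regular projected problem on invariant subspaces. Let $U$ be $n\times t$ with $n\ge 2t$, and let $t$ exceed the number of wanted eigenvalues by $m\ge1$. We prove that any $m$ such left subspaces can lose the linear rate simultaneously, whereas $m+1$ harmonic projections always retain it. If the left subspace depends smoothly on one random number, the optimal probability of losing a factor $K$ is of order $K^{-1/m}$. To reach the order $K^{-p}$ for a fixed $0<p<2$, $\Omega(\log m)$ random numbers are necessary and $O(\log t)$ are sufficient. These probabilities are taken in the limit of an accurate search subspace, and the constants in the error and probability bounds depend on the pencil.
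\end{abstract}

\section{Introduction}
Stability analysis, structural dynamics and model reduction all lead to eigenproblems
\begin{equation}\label{eq:gep}
A\x=\lambda B\x,\qquad A,B\in\C^{n\times n},
\end{equation}
in which only the $s$ eigenvalues enclosed by a contour $\Gamma$ are wanted. Polizzi's FEAST algorithm \cite{polizzi} treats them in two stages. A rational filter first produces a search subspace $\Span\{U\}$ of dimension $t\ge s$. Approximate eigenpairs are then extracted by making the residual orthogonal to a left subspace of the same dimension.

FEAST uses $\Span\{U\}$ itself as the left subspace, and this can break down for non-Hermitian pencils. Yin, Chan and Yeung \cite{YCY} replaced it by $\Span\{BU\}$ (BFEAST). Yin \cite{Yin} replaced it by the span of a random $n\times t$ matrix (RFEAST). Both choices were shown to recover the wanted eigenpairs when $t=s$ and the search subspace is exact. In every test of \cite{Yin}, however, the deterministic choice was the more accurate one. It is therefore natural to ask whether the random matrix does anything that a well-designed deterministic left subspace cannot do.

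The difficulty comes from the $m=t-s$ spurious Ritz values. When one of them approaches a wanted eigenvalue, the Ritz pair can be much less accurate than the subspace. For this reason the classical bounds for orthogonal \cite{JS} and harmonic \cite{Jia,Wu} projections assume a separation condition on the projected problem. Shao \cite{Shao} recently gave counterexamples for these particular projections. He also proved that, for a simple eigenvalue, a complex Gaussian left subspace needs no separation condition: with high probability the error is linear in the error of the subspace. The effect of Gaussian sketches on Ritz values is studied further in \cite{ZT}. We know of no earlier lower bound that applies to a whole class of left subspaces, and of no estimate of the amount of randomness required.

In this work, we give both. We call a left subspace a \emph{rule} if it depends continuously on $(U,AU,BU)$ and yields a regular projected problem on invariant subspaces. Let $\epsilon$ measure how far the wanted deflating subspace is from lying in $\Span\{U\}$. For simple eigenvalues, a circular contour, $m\ge1$ and $n\ge2t$, we prove the following.
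\begin{itemize}
\item \emph{Exactly $m+1$ deterministic rules are needed for an error $O(\epsilon)$.} For any $k\le m$ rules there is a problem on which even the best of them has error at least $c\,\epsilon^{1/(1+\lfloor m/k\rfloor)}$. If $2k\le m+1$, all of them can fail to converge. On the other hand, among any $m+1$ harmonic projections with distinct shifts on $\Gamma$, one has error $O(\epsilon)$. This needs neither a separation condition nor a failure probability.
\item \emph{With $b$ random bits, $2^b>m$, the optimal probability of losing the linear rate is exactly $m/2^b$.}
\item \emph{For rules depending smoothly on $r$ random numbers, the threshold for $r$ is logarithmic.} If $r=1$, the optimal probability of an error above $K\epsilon$, as $\epsilon\to0$, has order $K^{-1/m}$. For fixed $0<p<2$, the order $K^{-p}$ requires $r\ge\frac{p}{p+1}\log_2m$, and it is attained with $r=O(\log t)$.
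\end{itemize}
For comparison, the bound of \cite{Shao} has order $K^{-2}\log K$ and uses $nt$ complex Gaussian variables. For the sizes $t=\lceil1.2s\rceil$ and $t=\lceil1.5s\rceil$ used in \cite{Yin}, our two bounds on $r$ agree up to a constant factor. The lower bounds rest on Brouwer's fixed point theorem. Topological obstructions to numerical algorithms have a precedent in Smale's work on root finding \cite{Smale}.

Section 2 recalls the extraction step and makes the question precise. Section 3 proves the lower bounds. Section 4 presents the left subspaces that match them, together with their convergence analysis. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^*$ for the conjugate transpose, $X^\dagger$ for the pseudoinverse and $\smin(X)$ for the smallest singular value. The $j$th coordinate vector is $\e_j$, and $\one$ is the vector of ones. A matrix is called orthonormal if its columns are. The Lebesgue measure of a set $\Sigma$ is $|\Sigma|$. Positive constants $c$ and $C$ may change from line to line, but never depend on the search subspace or on $K$.

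\section{FEAST and its left subspace}
Let $\Gamma$ be the circle with center $\gamma$ and radius $\rho$. We call the pencil $zB-A$ \emph{admissible} if it is nonsingular for all $z\in\Gamma$. Let $\K$ be the right deflating subspace of the eigenvalues inside $\Gamma$, let $s=\dim\K$, and let $S$ be an orthonormal basis of $\K$. The Weierstrass canonical form (see \cite[Section 3]{Yin}) shows that $BS$ has full rank and that
\begin{equation}\label{eq:defl}
AS=BSJ,
\end{equation}
where the eigenvalues of $J$ are those inside $\Gamma$. It also shows that
\begin{equation}\label{eq:quot}
(zB-A){\bf w}\in B\K\ \Longrightarrow\ {\bf w}\in\K\qquad\mbox{for every $z$ inside $\Gamma$}.
\end{equation}

FEAST is subspace iteration with a quadrature approximation of the spectral projector onto $\K$. For $B=I$, its $j$th search subspace is $\Span\{f(A)^jY\}$, where $f$ is a rational filter and $Y$ is the starting block. Let $U\in\C^{n\times t}$ be an orthonormal basis of a search subspace, with $t=s+m$ and $s,m\ge1$. We measure its quality by
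$$
\epsilon(U)=\|(I-UU^*)S\|.
$$
Given a left subspace $\LL$ of dimension $t$, a \emph{Ritz pair} $(\mu,\tilde\x)$ satisfies
$$
\mu\in\C,\qquad 0\ne\tilde\x\in\Span\{U\},\qquad(\mu B-A)\tilde\x\perp\LL .
$$
Let $\lambda$ be a simple eigenvalue inside $\Gamma$ with unit eigenvector $\x$. The other eigenvalues may be defective or infinite. We define
$$
\err(U,\LL)=\inf\big\{|\mu-\lambda|+\|\tilde\x-\x\|:\ (\mu,\tilde\x)\mbox{ is a Ritz pair}\big\}.
$$
Thus a method is credited with its best Ritz pair, in its best scaling.

\begin{definition}\label{def:rule}
A \emph{rule} assigns a $t$-dimensional subspace $\LL\subset\C^n$ to each triple $(U,AU,BU)$, where $U\in\C^{n\times t}$ is orthonormal and the pencil is admissible, with any number of eigenvalues inside $\Gamma$. The orthogonal projector $P$ onto $\LL$ must satisfy two conditions:
\begin{enumerate}
\item[{\rm(a)}] $P$ is a continuous function of the triple;
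\item[{\rm(b)}] if $B=I$ and $\Span\{U\}$ is invariant under $A$, then $U^*PU$ is nonsingular.
\end{enumerate}
A \emph{smooth family with $r$ parameters} is a collection of rules $\LL_\theta$, $\theta\in[0,1]^r$, for which $P$ and all its $\theta$-derivatives are jointly continuous in $\theta$ and the triple. The parameter $\theta$ is drawn uniformly from the cube.
\end{definition}

Condition (b) only says that the projected pencil is regular when the subspace is exactly invariant. Some smoothness in $\theta$ has to be imposed, since otherwise one real number could encode arbitrarily many. Our lower bounds use only standard problems, so there a rule need only be defined for $B=I$. The left subspaces of FEAST and BFEAST are rules in this sense.

For a rule drawn at random, and for a fixed pencil and eigenvalue, we put
$$
\tail(K)=\lim_{\epsilon_0\to0}\ \sup_{0<\epsilon(U)\le\epsilon_0}\mathbb{P}\big\{\err(U,\LL)>K\epsilon(U)\big\},\qquad K\ge1 .
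$$
For RFEAST with a complex Gaussian matrix, \cite[Theorem 2]{Shao} gives $\tail(K)=O(K^{-2}\log K)$. We use this fact only as a benchmark.

\section{The limits of continuous left subspaces}
Throughout this section $B=I$ and $n\ge2t$. The idea is as follows. The projected matrix of any rule is a matrix that we can choose freely, plus a correction proportional to the residual of the subspace. By a fixed point argument, we can spend one row of the free matrix to cancel one row of the correction of one rule. There are $m$ spurious rows to spend.

\subsection{A model problem}
Choose any distinct points $\lambda=\lambda_1,\lambda_2,\ldots,\lambda_s$ inside $\Gamma$ and any distinct points $\beta_1,\beta_2$ outside $\Gamma$. For $\delta>0$ let
$$
A_\delta=\begin{bmatrix}\Lambda&\delta^{-1}I_t\\0&\beta_2I_t\end{bmatrix},\qquad
\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_s,\beta_1I_m).
$$
If $n>2t$, we append the diagonal block $\beta_2I_{n-2t}$ and pad all vectors with zeros. The matrix $A_\delta$ is diagonalizable, $\K=\Span\{\e_1,\ldots,\e_s\}$, and $\x=\e_1$. For $\eta\in\C$ and $Z\in\C^{t\times m}$, define
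\begin{equation}\label{eq:model}
\begin{gathered}
H=\lambda I_t+[\,\eta\one,\ (\lambda_2-\lambda)\e_2,\ldots,(\lambda_s-\lambda)\e_s,\ Z\,],\\
V=\begin{bmatrix}I_t\\ \delta(H-\Lambda)\end{bmatrix},\qquad U=V(V^*V)^{-1/2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:model}
Let finitely many rules, or a smooth family, be given. There are $\kappa,\delta_0,C_0>0$ such that the following holds whenever $0<\delta\le\delta_0$, $|\eta|\le\kappa$ and $\|Z\|_F\le\kappa$. The Ritz pairs of each rule are $(\mu,V\y)$, where $(\mu,\y)$ is an eigenpair of a matrix
$$
T=\lambda I_t+[\,\eta\g,\ (\lambda_2-\lambda)\e_2,\ldots,(\lambda_s-\lambda)\e_s,\ Z+\Delta\,].
$$
Here $\g$ and $\Delta$ depend on the rule, are continuous in $(\eta,Z)$, and satisfy
$$
\|\g-\one\|+\|\Delta\|_F\le C_0\delta\le1/2 .
$$
For a smooth family, each $\theta$-derivative of $\Delta$ is also continuous and uniformly $O(\delta)$. Finally, $0<\epsilon(U)\le|\eta|$ if $\eta\ne0$.
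\end{lemma}
\begin{proof}
Direct multiplication gives
$$
A_\delta V=VH+\delta\begin{bmatrix}0\\I_t\end{bmatrix}(H-\Lambda)(\beta_2I-H).
$$
Hence the triple $(U,A_\delta U,U)$ extends continuously to $\delta=0$. For small $\eta$ and $Z$, the limit is the triple of an invariant subspace of the admissible matrix ${\rm diag}(H,\beta_2I)$. By (a), (b) and compactness, $V^*PV$ has a uniformly bounded inverse for small $\delta$, $\eta$ and $Z$. In particular, $PV$ is a basis of $\LL$. The Ritz pairs therefore come from the eigenpairs of
$$
T=(V^*PV)^{-1}V^*PA_\delta V=H+\delta\,\Phi\,(H-\Lambda)(\beta_2I-H),
$$
where $\Phi=(V^*PV)^{-1}V^*P\left[\begin{smallmatrix}0\\I_t\end{smallmatrix}\right]$ and its $\theta$-derivatives are continuous and bounded. The first column of $(H-\Lambda)(\beta_2I-H)$ is $\eta((\beta_2-\lambda)I-H+\Lambda)\one$, and columns $2,\ldots,s$ vanish. This gives the form of $T$ and the bounds.

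For the last claim, $V\e_j=\e_j$ for $2\le j\le s$, and $\|V\e_1-\e_1\|=\sqrt t\,\delta|\eta|$. So $\epsilon(U)\le|\eta|$ if $\delta_0\le t^{-1/2}$. Since $V\y=\e_1$ forces $\y=\e_1$, we have $\e_1\notin\Span\{V\}$ when $\eta\ne0$.
\end{proof}

For a Ritz pair $(\mu,V\y)$, write $\nu=\mu-\lambda$ and let $\omega=|\nu|+\|V\y-\x\|$ be its error. Let $\y'$ consist of the last $m$ entries of $\y$. The top block of $V$ is the identity, so $|\nu|+\|\y-\e_1\|\le\omega$. For every row vector $\ell$ that vanishes in positions $2,\ldots,s$, Lemma \ref{lem:model} gives
\begin{equation}\label{eq:row}
\nu\,\ell\y=\eta\,(\ell\g)\,y_1+\ell(Z+\Delta)\y'.
\end{equation}

\subsection{Finitely many rules}
The proof of the next theorem plants a Jordan chain in each projected matrix. For the orthogonal projection alone, such a chain appears in \cite[Example 2]{Shao}.

\begin{theorem}\label{th:lower}
Let $\LL_1,\ldots,\LL_k$ be rules with $k\le m$, and let $d=\lfloor m/k\rfloor$. There are $\delta,c>0$ such that, for the fixed matrix $A_\delta$ and every sufficiently small $\eta>0$, some $U$ satisfies
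$$
0<\epsilon(U)\le\eta\qquad\mbox{and}\qquad\min_{1\le i\le k}\err(U,\LL_i)\ge c\,\eta^{1/(d+1)}.
$$
If $2k\le m+1$, the lower bound can be replaced by $1/8$.
\end{theorem}
\begin{proof}
Let $\Delta_i$ belong to the rule $\LL_i$. Take linearly independent rows $\ell_j\in\C^{1\times t}$, and columns ${\bf f}_j$ with $\ell_j{\bf f}_j=1$ and $\ell_{j'}{\bf f}_j=0$ for $j'\ne j$. Assign to each $j$ a rule $i(j)$ and a target row $b_j\in\C^{1\times m}$, with $\sum_j\|{\bf f}_j\|\|b_j\|\le\kappa/2$. For small $\delta$, independent of $\eta$, the continuous map
$$
Z\longmapsto\sum_j{\bf f}_j\big(b_j-\ell_j\Delta_{i(j)}(\eta,Z)\big)
$$
sends the ball $\|Z\|_F\le\kappa$ into itself. By Brouwer's theorem it has a fixed point, and at that point
\begin{equation}\label{eq:fixed}
\ell_j(Z+\Delta_{i(j)})=b_j\qquad\mbox{for all }j.
\end{equation}

For the first assertion, give each rule its own group of $d$ indices from $\{s+1,\ldots,t\}$, and use the corresponding coordinate rows as the $\ell_j$. Consider one rule. Denote the entries of $\y$ and $\g$ in its group by $w_1,\ldots,w_d$ and $h_1,\ldots,h_d$. With $b=\kappa/(2m)$, we can choose the targets so that (\ref{eq:row}) reads
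$$
\nu w_a=\eta h_ay_1+b\,w_{a+1},\qquad a=1,\ldots,d,\qquad w_{d+1}:=0.
$$
Multiply the $a$th equation by $\nu^{d-a}b^{a-1}$ and add. This gives
$$
\nu^dw_1=\eta\,y_1\sum_{a=1}^d\nu^{d-a}b^{a-1}h_a .
$$
Recall that $1/2\le|h_a|\le3/2$. If $\omega\le\min(1/2,b/7)$, then $|y_1|\ge1/2$ and the sum has modulus at least $b^{d-1}/4$. Therefore $\omega^{d+1}\ge|\nu^dw_1|\ge\eta b^{d-1}/8$, which proves the first assertion.

Now let $2k\le m+1$. Give each rule two rows $\ell=\e_a^T$ and $\ell'=\e_1^T+\e_{a'}^T$, except that $\ell'=\e_1^T$ for the first rule. The $2k-1$ indices $a,a'$ are chosen distinct in $\{s+1,\ldots,t\}$, so the $2k$ rows are independent. Take all targets equal to zero. Then (\ref{eq:row}) becomes
\begin{equation}\label{eq:two}
\nu\,\ell\y=\eta(\ell\g)y_1,\qquad\nu\,\ell'\y=\eta(\ell'\g)y_1.
\end{equation}
Suppose $\omega<1/8$. Then $y_1\ne0$, so $\nu\ne0$ by the first equation, and $(\ell\g)(\ell'\y)=(\ell'\g)(\ell\y)$. The left side has modulus at least $(1-2\omega)/2>3/8$. The right side has modulus at most $3\omega<3/8$. This contradiction completes the proof.
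\end{proof}

\begin{corollary}\label{cor:bits}
Suppose a rule is drawn, with any fixed probabilities, from a list of $N\ge m$ rules. Then some $A_\delta$ has $\tail(K)\ge m/N$ for every $K$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:lower} to the $m$ most likely rules.
\end{proof}

For Lipschitz rules, the failure occurs along an actual run of FEAST.

\begin{corollary}\label{cor:run}
Let $k\le(m+1)/2$ rules be locally Lipschitz and independent of the basis chosen for the search subspace. Let the rational filter $f$ be finite on the spectrum of $A_\delta$, with $f(\beta_1)=f(\beta_2)$ and $0<|f(\beta_1)|<\min_i|f(\lambda_i)|$. Then there are $\delta,c>0$ and a starting block $Y$ such that, for the subspaces $\Span\{f(A_\delta)^jY\}$, $\epsilon$ tends to zero geometrically while $\err\ge c$ for every rule and every $j$.
\end{corollary}
\begin{proof}
Let $Z_0$ solve (\ref{eq:fixed}) for $\eta=0$, with the rows and zero targets used for (\ref{eq:two}). For small $\delta$ we have $\|Z_0\|_F\le\kappa/2$. Let $\K'$ be the invariant subspace of $\beta_1$ and $\beta_2$, on which $f(A_\delta)=f(\beta_1)I$. The subspace (\ref{eq:model}) with parameters $(0,Z_0)$ contains $\K$, so it equals $\K\oplus\mathcal W$ with $\mathcal W\subset\K'$. Write $\left[\begin{smallmatrix}0\\ \delta\one\end{smallmatrix}\right]={\bf v}+{\bf w}$ with ${\bf v}\in\K$ and ${\bf w}\in\K'$, and set
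$$
\mathcal U(\zeta)=\Span\{\e_1+\zeta{\bf w},\e_2,\ldots,\e_s\}+\mathcal W .
$$
Then $f(A_\delta)\,\mathcal U(\zeta)=\mathcal U(\zeta f(\beta_1)/f(\lambda))$.

For small $\zeta\neq0$, the subspace $\mathcal U(\zeta)$ is a graph over the first $t$ coordinates. It contains $\e_2,\ldots,\e_s$ and $(1-\zeta v_1)\e_1+\zeta({\bf v}+{\bf w})$. Hence it has the form (\ref{eq:model}) with $\eta=\zeta/(1-\zeta v_1)$ and $Z=Z_0+O(\eta)$. By the Lipschitz condition, both equations (\ref{eq:two}) hold up to terms $O(|\eta|\omega)$. If $\omega\le1/8$, the second equation gives $\nu=O(\eta)$, and then the first gives $|\eta|\le C|\eta|\omega$. So $\omega\ge c$. It remains to let $Y$ be a basis of $\mathcal U(\zeta)$ for one small $\zeta\ne0$.
\end{proof}

For example, the trapezoidal rule with $q\ge2$ nodes has $f(z)=1/(1+((z-\gamma)/\rho)^q)$. One can take $|\beta_1|$ large and obtain $\beta_2$ by rotating $\beta_1$ about $\gamma$ through the angle $2\pi/q$. The block $Y$ is specially chosen, and we make no claim about random starting blocks.

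The matrix $A_\delta$ is far from normal, and Lemma \ref{lem:model} uses continuity at a triple with a multiple eigenvalue. Both features can be avoided if the left subspaces always produce $t$ finite Ritz values.

\begin{theorem}\label{th:normal}
Suppose that $\lambda=0$ and that $\Gamma$ lies in the open unit disk. Let $\mathcal N$ be the set of normal matrices that have the simple eigenvalues $\lambda_1,\ldots,\lambda_s$ and all other eigenvalues on the unit circle. Let $\LL_1,\ldots,\LL_k$, $k\le m$, be continuous functions of the triples $(U,AU,U)$ with $A\in\mathcal N$, and suppose that $U^*PU$ is always nonsingular. Put $d=\lfloor m/k\rfloor$. For each $0<\eta\le1/(64\sqrt k)$ there are $A\in\mathcal N$ and $U$ with
$$
0<\epsilon(U)\le\eta\qquad\mbox{and}\qquad\min_{1\le i\le k}\err(U,\LL_i)\ge\tfrac14k^{-1/4}\eta^{1/(d+1)} .
$$
\end{theorem}
\begin{proof}
For $Z\in\C^{m\times m}$ put $M=(I+Z^*Z)^{1/2}$ and
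$$
\Omega=\begin{bmatrix}Z&I\\I&-Z^*\end{bmatrix}\begin{bmatrix}M^{-1}&0\\0&(I+ZZ^*)^{-1/2}\end{bmatrix},\qquad
A={\rm diag}(\lambda_1,\ldots,\lambda_s,\Omega,I).
$$
The matrix $\Omega$ is unitary, so $A\in\mathcal N$. Let $N_0\in\C^{m\times m}$ consist of $k$ nilpotent Jordan blocks of size $d$, padded with zeros. Let $\Pi_i$ be the coordinate projector of the $i$th block. Let the unit vector $\g\in\C^m$ equal $k^{-1/2}$ at the last index of each block and zero elsewhere. With $W=[\e_{s+1},\ldots,\e_t]$ and $W'=[\e_{t+1},\ldots,\e_{t+m}]$, take
$$
V=[\,\e_1+\eta A^*W\g,\ \e_2,\ldots,\e_s,\ W\,],\qquad U=V(V^*V)^{-1/2}.
$$
Then $\epsilon(U)\le\eta$, $AV\e_1=\eta W\g$ and $AW=(WZ+W')M^{-1}$. The last $m$ rows of the $i$th projected matrix $(V^*PV)^{-1}V^*PAV$ are therefore
$$
[\,\eta\g,\ 0,\ (Z+\Phi_i(Z))M^{-1}\,],
$$
where $\Phi_i$ consists of the last $m$ rows of $(V^*PV)^{-1}V^*PW'$.

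Each $\Phi_i$ is a continuous function of $\Omega$ on the compact unitary group, so it is bounded independently of $Z$. Since $\|M\|\le1+\|Z\|$, the map $Z\mapsto\frac12N_0M-\sum_i\Pi_i\Phi_i(Z)$ sends a large ball into itself. At a fixed point, $\Pi_i(Z+\Phi_i)M^{-1}=\frac12\Pi_iN_0$ for all $i$.

As in Theorem \ref{th:lower}, every Ritz pair $(\mu,V\y)$ of $\LL_i$ then satisfies $\mu^dw_1=2^{1-d}k^{-1/2}\eta y_1$, where $w_1$ is the first entry of $\y'$ in the $i$th block. If its error $\omega$ is at most $1/2$, then $1/2\le|y_1|\le3/2$ and $|w_1|\le\omega+2\eta$. Hence $\omega+2\eta\ge\frac12k^{-1/4}\eta^{1/(d+1)}$. By the restriction on $\eta$, the term $2\eta$ is at most half of the right side. Finally $\epsilon(U)>0$, because otherwise $(\lambda,\x)$ would be a Ritz pair.
\end{proof}

\subsection{Smooth families}
Instead of defeating $m$ separate rules, we can spend the $m$ rows on the Taylor coefficients of a family at a single point.

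\begin{theorem}\label{th:smoothlower}
Let a smooth family with $r$ parameters be given, and let $j\ge1$ satisfy $\binom{r+j-1}{r}\le m$. Then there are $\delta,c>0$ such that $A_\delta$ has
$$
\tail(K)\ge c\,K^{-r/j}\qquad\mbox{for all }K\ge1.
$$
In particular, no family with $r=1$ improves on the order $K^{-1/m}$. If $p>0$ and $\tail(K)=O(K^{-p})$ for every $A_\delta$, then $r\ge\frac p{p+1}\log_2m$.
\end{theorem}
\begin{proof}
There are $\binom{r+j-1}{r}$ multi-indices $\alpha$ with $|\alpha|<j$. Attach to them distinct rows $\ell_\alpha\in\{\e_{s+1}^T,\ldots,\e_t^T\}$, and put $\ell(\theta)=\sum_\alpha\theta^\alpha\ell_\alpha$. By Lemma \ref{lem:model}, for small $\delta$ the continuous map
$$
Z\longmapsto-\sum_{|\alpha|<j}\frac1{\alpha!}\,\ell_\alpha^T\;\partial_\theta^\alpha\big(\ell(\theta)\Delta_\theta(\eta,Z)\big)\Big|_{\theta=0}
$$
sends the ball $\|Z\|_F\le\kappa$ into itself. At a fixed point, all Taylor coefficients of $\ell(\theta)(Z+\Delta_\theta)$ of degree less than $j$ vanish. Thus $\|\ell(\theta)(Z+\Delta_\theta)\|\le C\|\theta\|^j$, uniformly in $\eta\in(0,\kappa]$.

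For $\|\theta\|$ below a fixed constant we have $|\ell(\theta)\g|\ge1/4$. For such $\theta$ and $\omega\le1/2$, equation (\ref{eq:row}) gives
$$
\eta/8\le C\omega^2+C\|\theta\|^j\omega .
$$
If $\err(U,\LL_\theta)\le K\epsilon(U)$, some Ritz pair has $\omega\le2K\eta$. When $\eta$ is small in terms of $K$, this forces $\|\theta\|^j\ge1/(32CK)$. Hence $\err>K\epsilon(U)$ whenever $\|\theta\|<cK^{-1/j}$. These $\theta$ have measure at least $cK^{-r/j}$, and we let $\eta\to0$.

For $r=1$ we may take $j=m$. For the last assertion, take $j=\lfloor r/p\rfloor+1$. Since $r/j<p$, we must have $m<\binom{r+j-1}{r}\le2^{r+r/p}$.
\end{proof}

\section{FEAST with few random numbers}
We now turn to general admissible pencils, and $n\ge t$ is enough. We first describe two constructions and then analyse them.

\subsection{The derivation of the methods}
The first construction is the harmonic projection \cite{Morgan}, with left subspace
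$$
\LL^\tau=\Span\{(\tau B-A)U\},\qquad\tau\in\Gamma .
$$
It is a rule, because its projected pencil is nonsingular at $z=\tau$. BFEAST is the limiting case $\tau=\infty$. A single harmonic projection has been combined with rational filtering before \cite{KXH,YinH}. Here we use several shifts, or a random one.

\begin{algorithm}\label{alg:shift}
Input $AU$ and $BU$, where $U$ is an orthonormal basis of the current search subspace, and distinct points $\tau_0,\ldots,\tau_m\in\Gamma$. The following steps replace the extraction step of RFEAST.
\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=\kill
\>1.\>For $i=0,\ldots,m$\\
\>2.\>\>Set $L=\tau_iBU-AU$ and solve $L^*AU\y=\mu L^*BU\y$.\\
\>3.\>End.\\
\>4.\>Pass all pairs $(\mu,U\y)$ with $\mu$ inside $\Gamma$ to the residual test.
\end{tabbing}

No further linear systems of order $n$ are solved. After one QR decomposition of $[AU,BU]$, each projected problem costs $O(t^3)$. An eigenpair may be returned by several shifts. If $s$ is unknown, $t$ shifts are enough.

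The second construction uses a matrix polynomial $G(\theta)=[G^{(1)}(\theta),G^{(2)}(\theta)]\in\C^{t\times2t}$ in $r$ variables, with $G^{(1)}(\theta)\in\C^{t\times t}$ nonsingular on $[0,1]^r$. Fix $\tau\in\Gamma$, and let $\LL_\theta$ be spanned by
\begin{equation}\label{eq:family}
L_\theta=[E,\hat E]\,G(\theta)^*,\qquad E=(\tau B-A)U,\qquad\hat E=(I-EE^\dagger)BU.
\end{equation}
The matrix $L_\theta^*E=G^{(1)}(\theta)E^*E$ is nonsingular. So $L_\theta$ has rank $t$, the projected pencil is regular, and (\ref{eq:family}) is a smooth family.

\subsection{Convergence analysis of the shifts}
Fix the pencil and the simple eigenvalue $\lambda$. Call an orthonormal $U_0\in\C^{n\times t}$ \emph{exact} if $\K\subset\Span\{U_0\}$. For exact $U_0$, let $[\x,X]$ be an orthonormal basis of $\Span\{U_0\}$, and put
$$
D=[\,B\x,\ (\lambda B-A)X\,]\in\C^{n\times t}.
$$
This matrix has full column rank, since a null vector would give a second eigenvector or a Jordan chain for $\lambda$. The same matrix governs the analysis in \cite{Shao}. The next lemma is a standard first-order perturbation argument.

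\begin{lemma}\label{lem:pert}
For each $U$ with $0<\epsilon=\epsilon(U)<1$ there is an exact $U_0$ with the following property. Let $\LL$ be spanned by $L(U)\in\C^{n\times t}$, where the function $L$ has supremum norm and Lipschitz constant at most $M$ on the orthonormal matrices. Put $\sigma=\smin(L(U_0)^*D)$. If $\epsilon\le c\sigma^2$, then $\err(U,\LL)\le C\epsilon/\sigma$. The constants depend only on $A$, $B$, $\lambda$ and $M$.
\end{lemma}
\begin{proof}
The principal angles between $\K$ and $UU^*\K$ have sines at most $\epsilon$. Rotating through them gives a unitary $\Omega$ with $\Omega\K=UU^*\K$ and $\|\Omega-I\|\le2\epsilon$. Then $U_0=\Omega^*U$ is exact.

For $\xi=(\nu,\y)\in\C\times\C^{t-1}$ with $\|\xi\|\le1$, the vector $\tilde\x=\Omega(\x+X\y)$ is a nonzero element of $\Span\{U\}$, and
$$
L(U)^*\big((\lambda+\nu)B-A\big)\tilde\x=L(U_0)^*D\,\xi+{\bf h}(\xi),\qquad\|{\bf h}(\xi)\|\le C_1(\epsilon+\|\xi\|^2).
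$$
If $\epsilon\le\sigma^2/(4C_1^2)$, then $2C_1\epsilon/\sigma\le\sqrt\epsilon$. So $\xi\mapsto-(L(U_0)^*D)^{-1}{\bf h}(\xi)$ sends the ball of radius $2C_1\epsilon/\sigma$ into itself. A fixed point yields a Ritz pair with error at most $2\|\xi\|+2\epsilon$. Since $\sigma$ is bounded above, the claim follows.
\end{proof}

For a fixed pencil, both constructions of Section 4.1 are smooth functions of $U$, with $M$ independent of $\tau$ and $\theta$. Lemma \ref{lem:pert} therefore gives
\begin{equation}\label{eq:tailsigma}
\tail(K)\le\sup_{U_0\ {\rm exact}}\mathbb P\big\{\smin(L(U_0)^*D)<C/K\big\}.
\end{equation}
For the shifts, this singular value is controlled by a polynomial of degree $m$. Counting the roots of such a determinant is a familiar device in the construction of rank extractors \cite{GR}.

\begin{lemma}\label{lem:poly}
For each exact $U_0$ there is a polynomial $\varphi$ of degree at most $m$, with $\varphi(\lambda)=1$, such that
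$$
\smin\big(((\tau B-A)U_0)^*D\big)\ge c\,|\varphi(\tau)|\qquad\mbox{for all }\tau\in\Gamma.
$$
The constant $c$ does not depend on $U_0$.
\end{lemma}
\begin{proof}
The singular values do not depend on the choice of orthonormal bases, so we may assume $U_0=[\x,X]=[S,W]$. Let $\Pi$ be the orthogonal projector onto $(B\K)^\perp$, and put $F(z)=\Pi(zB-A)W\in\C^{n\times m}$. By (\ref{eq:quot}), $\Pi(\lambda B-A)$ is injective on $\K^\perp$. Hence $\smin(F(\lambda))\ge c$ for all $W$. By (\ref{eq:defl}),
$$
(zB-A)U_0=[\,BS,\ F(z)\,]\begin{bmatrix}zI-J&*\\0&I_m\end{bmatrix},
$$
and $(BS)^*F(z)=0$. So the determinant of $((\tau B-A)U_0)^*(zB-A)U_0$ equals
$$
\overline{\det(\tau I-J)}\ \det(zI-J)\ \det\big((BS)^*BS\big)\ \det\big(F(\tau)^*F(z)\big).
$$
The first column of $(zB-A)U_0$ is $(z-\lambda)B\x$. Divide by $z-\lambda$ and let $z\to\lambda$. Since $\lambda$ is a simple eigenvalue of $J$, and $J$ has no eigenvalue on $\Gamma$, we obtain
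$$
\big|\det\big(((\tau B-A)U_0)^*D\big)\big|\ge c\,|\varphi(\tau)|,\qquad
\varphi(\tau)=\frac{\det(F(\lambda)^*F(\tau))}{\det(F(\lambda)^*F(\lambda))}.
$$
The matrix on the left has bounded norm, so the same bound, with a smaller $c$, holds for its smallest singular value.
\end{proof}

\begin{theorem}\label{th:shift}
Let $\lambda$ be a simple eigenvalue, inside $\Gamma$, of an admissible pencil.
\begin{enumerate}
\item[{\rm(i)}] For any distinct $\tau_0,\ldots,\tau_m\in\Gamma$ there are $C,\epsilon_0>0$ such that
$$
\min_{0\le i\le m}\err(U,\LL^{\tau_i})\le C\,\epsilon(U)\qquad\mbox{whenever }\epsilon(U)\le\epsilon_0 .
$$
\item[{\rm(ii)}] If $\tau$ is uniform on $N>m$ distinct points of $\Gamma$, then $\tail(K)\le m/N$ for all sufficiently large $K$.
\item[{\rm(iii)}] If $\tau$ is uniform on $\Gamma$, then $\tail(K)\le CK^{-1/m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\epsilon(U)=0$, then $(\lambda,\x)$ is itself a Ritz pair. Otherwise take $U_0$ from Lemma \ref{lem:pert} and $\varphi$ from Lemma \ref{lem:poly}. Lagrange interpolation gives
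$$
1=\varphi(\lambda)=\sum_{i=0}^m\varphi(\tau_i)\prod_{j\ne i}\frac{\lambda-\tau_j}{\tau_i-\tau_j}.
$$
Hence $\max_i|\varphi(\tau_i)|\ge c$, independently of $U_0$, and the two lemmas give the bound.

(ii) Apply (i) to each of the finitely many subsets of $m+1$ points. For large $K$ and small $\epsilon(U)$, at most $m$ of the $N$ points can have $\err>K\epsilon(U)$.

(iii) Suppose $|\varphi(\tau)|<u^m$ with $0<u\le1/2$. The value $\varphi(\tau)$ is a product of at most $m$ factors $(\tau-\zeta)/(\lambda-\zeta)$, one for each root $\zeta$. So some root satisfies $|\tau-\zeta|<u|\lambda-\zeta|\le u(2\rho+|\tau-\zeta|)$, and therefore $|\tau-\zeta|<4u\rho$. This event has probability at most $Cmu$. Now use (\ref{eq:tailsigma}) and Lemma \ref{lem:poly}, with $u$ a constant multiple of $K^{-1/m}$.
\end{proof}

For $n\ge2t$, the three parts are optimal by Theorem \ref{th:lower}, Corollary \ref{cor:bits} and Theorem \ref{th:smoothlower}, respectively. The successful shift in (i) may depend on $\lambda$. If all $s$ wanted eigenvalues are simple, counting the bad shifts shows that among any $sm+1$ distinct shifts one serves them all.

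\subsection{Convergence analysis of the polynomial family}
It remains to find one polynomial $G$ that works for all pencils. Fix $r,q\ge1$, and let $N=\binom{r+q}{q}$. Let ${\bf v}(\theta)\in\mathbb R^N$ be the vector of the monomials $\theta^\alpha$ with $|\alpha|\le q$. For a Borel set $\Sigma\subset[0,1]^r$, define
\begin{equation}\label{eq:gram}
\Gram(\Sigma)=\det\int_\Sigma{\bf v}{\bf v}^Td\theta
=\frac1{N!}\int_{\Sigma^N}\det[{\bf v}(\theta^{(1)}),\ldots,{\bf v}(\theta^{(N)})]^2\,d\theta^{(1)}\cdots d\theta^{(N)}.
\end{equation}
The second equality is the Cauchy--Binet formula in integral form. The next lemma is a nonconcentration inequality of the type studied by Gressman \cite{Gressman}. We can afford a small loss in the exponent, which allows a short direct proof.

\begin{lemma}\label{lem:gram}
For every $a>1+2q/r$ there is $c>0$ such that $\Gram(\Sigma)\ge c\,|\Sigma|^{aN}$ for all $\Sigma$.
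\end{lemma}
\begin{proof}
Let $b>1$ and $|\Sigma|>0$. We claim that there are $l_1,\ldots,l_r\in(0,1]$ such that
\begin{equation}\label{eq:tower}
\prod_il_i\ge c\,|\Sigma|^b\qquad\mbox{and}\qquad\int_\Sigma\psi^2\ge c\prod_il_i^{2\alpha_i+1}
\end{equation}
for every real polynomial $\psi$ of degree at most $q$ whose lexicographically leading term is $\theta^\alpha$. Here $c$ depends only on $r$, $q$ and $b$.

For $r=1$ take $l_1=|\Sigma|$. Remove from $\Sigma$ the intervals of radius $l_1/(4q)$ about the real parts of the roots of $\psi$. At least half of $\Sigma$ remains, and there $|\psi|\ge(l_1/(4q))^{\alpha_1}$.

For $r>1$, let $\Sigma_l$ be the set of $(\theta_2,\ldots,\theta_r)$ over which the fiber of $\Sigma$ has length at least $l$. Since $\int_{|\Sigma|/2}^1|\Sigma_l|\,dl\ge|\Sigma|/2$, some $l_1\in(0,1]$ satisfies
$$
l_1|\Sigma_{l_1}|\ge\frac{|\Sigma|}{2\log(2/|\Sigma|)} .
$$
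Let $\psi_1(\theta_2,\ldots,\theta_r)$ be the coefficient of $\theta_1^{\alpha_1}$ in $\psi$. The case $r=1$, applied on each fiber, gives $\int_\Sigma\psi^2\ge c\,l_1^{2\alpha_1+1}\int_{\Sigma_{l_1}}\psi_1^2$. Apply the induction hypothesis to $\Sigma_{l_1}$ with an exponent $b'\in(1,b)$. This gives the second part of (\ref{eq:tower}), and also $\prod_il_i\ge c\,(l_1|\Sigma_{l_1}|)^{b'}\ge c|\Sigma|^b$. The claim is proved.

Now orthogonalize the monomials in $L^2(\Sigma)$ in increasing lexicographic order. This writes $\Gram(\Sigma)$ as a product of $N$ integrals $\int_\Sigma\psi^2$, one for each leading term $\theta^\alpha$. By symmetry, $\sum_\alpha\alpha_i\le Nq/r$ for each $i$. Hence (\ref{eq:tower}) yields
$$
\Gram(\Sigma)\ge c\Big(\prod_il_i\Big)^{N(1+2q/r)}\ge c\,|\Sigma|^{bN(1+2q/r)} .
$$
We finish by choosing $b=a/(1+2q/r)$.
\end{proof}

\begin{lemma}\label{lem:G}
Suppose that
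\begin{equation}\label{eq:p}
0<p<\frac{2-(8t^2+1)/N}{1+2q/r}.
\end{equation}
For almost every polynomial $G(\theta)=\sum_{|\alpha|\le q}\theta^\alpha G_\alpha$ with $G_\alpha\in\C^{t\times2t}$, there is a constant $C$ such that the sets
$$
\Sigma(Q,u)=\{\theta\in[0,1]^r:\ \smin(G(\theta)Q)\le u\}
$$
satisfy $|\Sigma(Q,u)|\le Cu^p$ for all $u>0$ and all orthonormal $Q\in\C^{2t\times t}$.
\end{lemma}
\begin{proof}
We begin with a standard estimate. Let a $t\times t$ matrix have independent complex Gaussian entries with variance $\varsigma^2$ and arbitrary means. If its smallest singular value is at most $u$, then some column lies within $\sqrt t\,u$ of the span of the others. Conditioning on the other columns and taking a union bound, we get
\begin{equation}\label{eq:small}
\mathbb P\{\smin\le u\}\le t^2u^2/\varsigma^2 .
\end{equation}

Give the $G_\alpha$ independent standard complex Gaussian entries. For fixed $Q$, the matrices $G_\alpha Q$ then have such entries too. Fix points $\theta^{(1)},\ldots,\theta^{(N)}$ for which the vectors ${\bf v}(\theta^{(i)})$ are independent. Let $\varsigma_i$ be the distance from ${\bf v}(\theta^{(i)})$ to the span of its predecessors. Given the values of $G(\theta)Q$ at the first $i-1$ points, the entries of $G(\theta^{(i)})Q$ are independent Gaussians with variance $\varsigma_i^2$. By (\ref{eq:small}), all $N$ points lie in $\Sigma(Q,u)$ with probability at most
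$$
\prod_{i=1}^N\frac{t^2u^2}{\varsigma_i^2}=\frac{(tu)^{2N}}{\det[{\bf v}(\theta^{(1)}),\ldots,{\bf v}(\theta^{(N)})]^2}.
$$
The denominator cancels against the integrand in (\ref{eq:gram}). Thus
$$
\mathbb E\,\Gram(\Sigma(Q,u))\le(tu)^{2N}.
$$

For $u=2^{-i}$, $i\ge1$, choose a $u^2$-net $\mathcal Q_u$ of the orthonormal $2t\times t$ matrices. They lie in the unit ball of a real space of dimension $4t^2$, so the net can be taken to have at most $Cu^{-8t^2}$ elements. The sum
$$
\sum_{u}u^{8t^2+1-2N}\sum_{Q\in\mathcal Q_u}\Gram(\Sigma(Q,u))
$$
then has finite expectation, and so it is finite almost surely.

Fix $G$ for which the sum is finite. Once $u$ is so small that $u\max_\theta\|G(\theta)\|\le1/2$, every set $\Sigma(Q,u/2)$ is contained in $\Sigma(Q',u)$ for some $Q'\in\mathcal Q_u$. Lemma \ref{lem:gram} now gives $|\Sigma(Q,u/2)|^{aN}\le Cu^{2N-8t^2-1}$ for all $Q$. Taking $a$ close to $1+2q/r$ proves the bound for small dyadic $u$. Monotonicity extends it to all $u$, with a larger $C$.
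\end{proof}

\begin{theorem}\label{th:log}
Let $t,r,q$ and $p$ satisfy {\rm(\ref{eq:p})}. There is a polynomial $G$, independent of $n$, $s$ and the pencil, such that the smooth family {\rm(\ref{eq:family})} has
$$
\tail(K)=O(K^{-p})
$$
for every admissible pencil with $s<t$ and every simple eigenvalue inside $\Gamma$. In particular, for each $0<p<2$ this order is attained with $r\le C_p\log t$ parameters, where $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
Choose $G$ as in Lemma \ref{lem:G} with $G^{(1)}(0)$ nonsingular. Replace $G(\theta)$ by $G(h\theta)$, with $h>0$ so small that $G^{(1)}$ is nonsingular on the whole cube. This multiplies the constant of Lemma \ref{lem:G} by at most $h^{-r}$.

Let $U_0$ be exact, and form $E$ and $\hat E$ from $U_0$. The columns of $[E,\hat E]$ span $\Span\{[AU_0,BU_0]\}$, which contains the columns of $D$. Hence the $2t\times t$ matrix $[E,\hat E]^*D$ has rank $t$. It depends continuously on $(U_0,X)$, which ranges over a compact set, so its smallest singular value is at least some $c>0$. If $Q$ is an orthonormal basis of its range, then
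$$
\smin(L_\theta^*D)=\smin\big(G(\theta)[E,\hat E]^*D\big)\ge c\,\smin(G(\theta)Q).
$$
The tail bound follows from (\ref{eq:tailsigma}) and Lemma \ref{lem:G}.

Given $p<2$, choose $\vartheta\in(0,1)$ with $(2-\vartheta)/(1+2\vartheta)>p$. Set $q=\lceil\log_2((8t^2+1)/\vartheta)\rceil$ and $r=\lceil q/\vartheta\rceil$. Then $q/r\le\vartheta$ and $N\ge\binom{2q}{q}\ge2^q\ge(8t^2+1)/\vartheta$. So (\ref{eq:p}) holds with $r\le C_p\log t$.
\end{proof}

Theorem \ref{th:log} is an existence result. The polynomial $G$ is fixed once for each $t$ and $p$, and only $\theta$ is drawn when the method runs. The proof gives neither an explicit $G$ nor a usable bound on the constant in $O(K^{-p})$.

\section{Conclusions}
We have shown that the random left subspace of RFEAST provides a worst-case guarantee that no single continuous rule can provide, once there are spurious Ritz values and $n\ge2t$. For a simple eigenvalue, restoring the linear rate without randomness takes exactly $t-s+1$ left subspaces. A random shift on the contour is optimal among methods with a given number of random bits, and optimal in order among smooth families with one parameter. When $t-s$ is proportional to $t$, a smooth family needs $\Theta(\log t)$ parameters to reach any fixed tail exponent below $2$.

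The lower bounds do not cover discontinuous procedures, methods that apply $A^*$ or $B^*$, or extractions that are not oblique projections. The upper bounds are asymptotic, their constants may grow quickly with $m$ and $t$, and we have not tested the methods numerically. Two questions remain open. One is whether $k$ rules with $(m+1)/2<k\le m$ can guarantee convergence at some sublinear rate. The other is whether $\log t$ can be replaced by $\log m$ in Theorem \ref{th:log}.

\begin{thebibliography}{99}
\bibitem{GR} {\sc A. Gabizon and R. Raz}, {\em Deterministic extractors for affine sources over large fields}, Combinatorica, 28 (2008), pp.~415--440.
\bibitem{Gressman} {\sc P. T. Gressman}, {\em Geometric averaging operators and nonconcentration inequalities}, arXiv:1906.04599, 2019.
\bibitem{Jia} {\sc Z. Jia}, {\em The convergence of harmonic Ritz values, harmonic Ritz vectors and refined harmonic Ritz vectors}, Math. Comp., 74 (2005), pp.~1441--1456.
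\bibitem{JS} {\sc Z. Jia and G. W. Stewart}, {\em An analysis of the Rayleigh--Ritz method for approximating eigenspaces}, Math. Comp., 70 (2001), pp.~637--647.
\bibitem{KXH} {\sc V. Kalantzis, Y. Xi, and L. Horesh}, {\em Fast randomized non-Hermitian eigensolver based on rational filtering and matrix partitioning}, arXiv:2103.05128, 2021.
\bibitem{Morgan} {\sc R. B. Morgan}, {\em Computing interior eigenvalues of large matrices}, Linear Algebra Appl., 154--156 (1991), pp.~289--309.
\bibitem{polizzi} {\sc E. Polizzi}, {\em Density-matrix-based algorithm for solving eigenvalue problems}, Phys. Rev. B, 79 (2009), 115112.
\bibitem{Shao} {\sc N. Shao}, {\em Stabilizing the Rayleigh--Ritz procedure by randomization}, arXiv:2604.01037, 2026.
\bibitem{Smale} {\sc S. Smale}, {\em On the topology of algorithms, I}, J. Complexity, 3 (1987), pp.~81--89.
\bibitem{Wu} {\sc G. Wu}, {\em On the convergence of harmonic Ritz vectors and harmonic Ritz values}, arXiv:1603.01785, 2016.
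\bibitem{Yin} {\sc G. Yin}, {\em A randomized FEAST algorithm for generalized eigenvalue problems}, arXiv preprint, December 2016.
\bibitem{YinH} {\sc G. Yin}, {\em A harmonic FEAST algorithm for non-Hermitian generalized eigenvalue problems}, Linear Algebra Appl., 578 (2019), pp.~75--94.
\bibitem{YCY} {\sc G. Yin, R. H. Chan, and M.-C. Yeung}, {\em A FEAST algorithm with oblique projection for generalized eigenvalue problems}, Numer. Linear Algebra Appl., 24 (2017), e2092.
\bibitem{ZT} {\sc Y. Zhou and F. Tisseur}, {\em Ritz-value perturbations under Gaussian sketching}, arXiv:2612.15589, 2026.
\end{thebibliography}

\end{document}
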